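# Weighted Conformal Prediction under Data Heterogeneity in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal prediction has exact finite-sample coverage when the data come from several distributions. Its weights are ratios of permanents, however, and the method is generally set aside as intractable. We show that the weights can be approximated in time linear in the size of the input. For $N$ independent calibration points from $n$ agents with arbitrary known covariate densities, a simple random walk finds all the weights to root mean square relative error $\varepsilon$ in at most $2nN/\varepsilon^2$ expected steps. No overlap, boundedness or moment condition is needed. Coverage is exactly $1-\alpha$ for every length of the walk, and the order $nN$ is optimal. After a preprocessing step, the method applies to all weighted exchangeable data, at a cost nearly linear in $N$ and polynomial in $n$.

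## 1 Introduction

Conformal prediction (CP) turns the output of any model into a prediction set with a finite-sample guarantee (Vovk et al., 2005). In its basic form it requires exchangeable data, which excludes samples pooled from different agents. This work determines the computational cost of removing that restriction.

Let $\mathcal D_N=\{(X_k,Y_k)\}_{k=1}^N$ be the calibration data and $(X_{N+1},Y_{N+1})$ a test point. A prediction set $\mathcal C_\alpha$ is valid if
$$\mathbb P\big(Y_{N+1}\in\mathcal C_\alpha(X_{N+1})\big)\ge 1-\alpha. \tag{1}$$
One also wants the miscoverage rate of the calibration set actually observed,
$$\alpha(\mathcal D_N)=\mathbb P\big(Y_{N+1}\notin\mathcal C_\alpha(X_{N+1})\mid\mathcal D_N\big), \tag{2}$$
to be close to $\alpha$.

Tibshirani et al. (2019) obtained (1) for heterogeneous data. They weight each observation by its probability of being the test point, given the unordered sample. Plassier et al. (2024) raised two objections: each weight is a sum of $N!$ terms, and the fluctuations of (2) had not been studied. They replaced the weights by density ratios against the calibration mixture and proved approximate coverage for a fixed score.

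We answer both objections for the original method.

- We give a random walk that approximates all the original weights in expected time $O(nN/\varepsilon^2)$, for arbitrary distributions, and keeps coverage exact (Theorem 2.1). For fixed $\varepsilon$, this is the order of the cost of evaluating the mixture ratios.
- We bound the fluctuations of $\alpha(\mathcal D_N)$ for the original method, and show that $nN$ expected steps of the walk attain the same bound up to a constant (Theorem 2.2).
- We prove that every algorithm needs of order $nN$ density evaluations (Theorem 2.3).
- We remove independence and knowledge of the normalizing constants, at a cost that remains nearly linear in $N$ (Theorem 3.1).

## 2 Conformal Weights under Data Heterogeneity

There are $n$ agents. Agent $i$ holds $N^i\ge1$ calibration points with law $P^i$, and $i(k)$ denotes the owner of point $k$. Write $M=N+1$ and $Z_k=(X_k,Y_k)$. In this section the points are independent, with
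$$Z_k\sim P^{i(k)}\quad(k\in[N]),\qquad Z_M\sim Q. \tag{3}$$
All these laws share an unknown conditional law $P_{Y\mid X}$. Their covariate densities $p^1,\dots,p^n,q$ with respect to a measure $\nu$ are known. Nothing else is assumed. In particular, the supports may differ, and $n=N$ is allowed.

### 2.1 Basics of Weighted Conformal Prediction

Form the $M\times M$ matrix $A$ with entries $a_{kj}=p^{i(k)}(X_j)$ for $k\le N$ and $a_{Mj}=q(X_j)$. We call its rows *slots* and its columns *points*. The matrix is specified by $(n+1)M$ numbers. The weights of Tibshirani et al. (2019) are
$$\pi_j=\frac1{\operatorname{per}A}\sum_{\sigma:\,\sigma(M)=j}\ \prod_{k=1}^M a_{k\sigma(k)},\qquad j\in[M], \tag{4}$$
where $\sigma$ ranges over permutations and the permanent $\operatorname{per}A$ is the same sum without the restriction.

For a candidate label $y$, let $V_1,\dots,V_M$ be the nonconformity scores of $Z_1,\dots,Z_N,(X_M,y)$. The score function may be fixed (split CP) or fitted symmetrically to these $M$ points (full CP). Let $U$ be an independent uniform variable on $[0,1]$. For a probability vector $\omega$, define
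$$\mathcal C_{\alpha,\omega}(X_M)=\Big\{y:\ \sum_{j}\omega_j\big(\mathbf 1\{V_j>V_M\}+U\,\mathbf 1\{V_j=V_M\}\big)>\alpha\Big\}. \tag{5}$$
Taking $U=1$ enlarges the set and gives the usual weighted quantile rule.

**Mixture weights.** Plassier et al. (2024) take $\omega_j\propto\lambda(X_j)$, where
$$\lambda(x)=\frac{q(x)}{N^{-1}\sum_i N^ip^i(x)}.$$
Their guarantees concern a fixed score, and some such restriction is necessary. Suppose that $n\ge2/\alpha$ agents of equal size have disjoint supports and that $Q$ is their mixture, so that $\lambda\equiv1$. Score a point by the number of points of the augmented sample lying in the same support. The test point always has the top score, and the mixture weights give coverage zero. The weights (4) are valid for every symmetric score.

### 2.2 Computing the Weights in Linear Time

Our algorithm uses $\lambda$ as a mean holding time.

> **Algorithm 1 (eviction walk).** Input: a duration $T>0$.
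>
> A *run* starts with point $k$ in slot $k$ for $k\le N$, and with point $M$ in hand. It repeats two steps, where $j$ is the point in hand.
>
> 1. Hold $j$ for an exponential time of mean $\lambda(X_j)/N\in[0,\infty]$.
> 2. Choose a slot $k\le N$ with probability proportional to $a_{kj}$. Put $j$ there and take the previous occupant in hand.
>
> Draw $S$ uniformly from $[0,T]$. Make two independent runs from the same initial state, of durations $S$ and $T-S$. Return $\hat\pi_j$, the fraction of the total time $T$ during which $j$ was in hand.

We call step 2 a *swap*. Arithmetic operations, elementary functions and uniform draws have unit cost. Alias tables, built in time $O(nN)$, let a swap choose an agent and then one of its slots in constant time. The walk ignores the labels, so one execution serves all $y$ and all $\alpha$.

**Theoretical guarantees.** Put $\chi^2(\hat\pi\|\pi)=\sum_j(\hat\pi_j-\pi_j)^2/\pi_j$, with $0/0=0$. Expectations are over both the data and the algorithm.

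**Theorem 2.1.** *Under (3), for every $T>0$ and $\alpha\in(0,1)$:*

*(a) $\mathbb P\big(Y_M\in\mathcal C_{\alpha,\hat\pi}(X_M)\big)=1-\alpha$.*

*(b) The expected number of swaps is at most $NT$.*

*(c) $\mathbb E\,\chi^2(\hat\pi\|\pi)\le 2n/T$.*

*(d) $\mathbb P\big(Y_M\in\mathcal C_{\alpha,\hat\pi}(X_M)\,\triangle\,\mathcal C_{\alpha,\pi}(X_M)\big)\le\sqrt{2\alpha(1-\alpha)n/T}$.*

Thus $T=2n/\varepsilon^2$ gives root mean square relative error $\varepsilon$ in expected time $O(nN/\varepsilon^2)$. The sums in (5) for $\hat\pi$ and $\pi$ differ by at most $\frac12\chi^2(\hat\pi\|\pi)^{1/2}$, simultaneously for all labels and scores.

The constant 2 in (c) cannot be lowered. If $n=1$ and $Q=P^1$, the point in hand moves on a complete graph with unit rates, and $T\,\mathbb E\chi^2\to2N/(N+1)$ as $T\to\infty$.

For label shift or a general known shift, replace $X$ by $(X,Y)$ and run the walk once per candidate label. The theorem then applies to the run at the true label.

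Part (d) might suggest that accuracy $N^{-1/2}$ requires $T$ of order $nN$. The next result shows that $T$ of order $n$ already reaches the statistical rate. Consider a fixed score $V$ and a threshold $t_\alpha$ with $Q(V>t_\alpha)=\alpha$. Let $v_0$ be the variance of $\sum_j\pi_j\mathbf 1\{V(Z_j)>t_\alpha\}$. Let $v_i$ be the same quantity in the model where one calibration point of agent $i$ has law $Q$ instead. Define
$$N_{\rm eff}=\sum_{i=1}^n\frac{N^i}{1+\chi^2(Q\|P^i)}.$$

**Theorem 2.2.** *Under (3), the set $\mathcal C_{\alpha,\hat\pi}$ satisfies*
$$\mathbb E\,|\alpha(\mathcal D_N)-\alpha|\le\Big(v_0+\frac2T\sum_{i=1}^nv_i\Big)^{1/2}\le\Big(\frac{5\,(1+2n/T)}{4N_{\rm eff}}\Big)^{1/2}.$$
*The set $\mathcal C_{\alpha,\pi}$ satisfies the same bounds with $T=\infty$.*

In personalized federated prediction, $Q=P^\star$ for some agent $\star$. Then $N_{\rm eff}\ge N^\star$, and every other agent at finite divergence adds to $N_{\rm eff}$.

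The last result of this section shows that, for fixed $\alpha$, a constant fraction of the table has to be read.

**Theorem 2.3.** *Let $\alpha<1/3$, let $n$ be even, and let $N$ be a multiple of $n$. Consider a randomized algorithm that sees the data and $U$, and learns about the densities only by querying entries of $A$. Suppose that its output $\mathcal C$ satisfies $\mathbb P(Y_M\in\mathcal C\,\triangle\,\mathcal C_{\alpha,\pi}(X_M))\le\alpha/30$ in every model (3). Then in some model it makes at least $\alpha nN/100$ queries in expectation.*

**Sketch of Proof.** We outline Theorem 2.1. Given the unordered sample, the observed assignment is a stationary state of the walk, and the walk is reversible. The two runs join into one stationary trajectory, on which the observed state sits at a uniform time. This gives exact coverage.

Cost and accuracy depend on two families of ratios:
$$\rho_i=\frac{\operatorname{per}(A\text{ with the test row replaced by a row of agent }i)}{\operatorname{per}A},$$
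$$\eta_i=\frac{\operatorname{per}(A\text{ with one row of agent }i\text{ replaced by the test row})}{\operatorname{per}A}.$$
For every matrix, the stationary walk satisfies
$$\mathbb E[\text{swaps}]\le T\sum_iN^i\rho_i,\qquad \mathbb E\,\chi^2(\hat\pi\|\pi)\le\frac2T\sum_i\eta_i. \tag{6}$$
The second bound is the main step. We prove it by revealing the slots one at a time and solving an electrical flow problem at each. The Alexandrov–Fenchel inequality makes the energies telescope, so that all slots of one agent are paid for by a single term. Finally, under (3), $\rho_i$ and $\eta_i$ are likelihood ratios. Their means are therefore at most one, however the distributions overlap.

## 3 Unknown Normalizing Constants and Dependent Data

The general model of Tibshirani et al. (2019) is weighted exchangeability. The joint density with respect to an $M$-fold product measure is
$$\varphi(z_1,\dots,z_M)\;q(x_M)\prod_{k\le N}p^{i(k)}(x_k), \tag{7}$$
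where $\varphi$ is an unknown symmetric function and $q,p^i$ are known nonnegative functions. This includes (3) when each density is known only up to a constant. The weights (4) remain valid, but $A$ can now be any nonnegative matrix with positive permanent and the given pattern of equal rows.

Multiplying $p^i$ by $u_i>0$ leaves $\pi$ unchanged and replaces $(\rho_i,\eta_i)$ by $(u_i\rho_i,\eta_i/u_i)$. Under (3), constants that are wrong by a factor at most $b$ therefore cost a factor $b$ in parts (b) and (c) of Theorem 2.1, and coverage stays exact. With no information on the constants, suitable $u_i$ can be computed from the table.

**Theorem 3.1.** *Assume (7). Let the nonzero entries of $A$ lie in $[1/\Lambda,\Lambda]$ with $\Lambda\ge3$, and let $\delta\in(0,1)$. There are an explicit $\Gamma=\tilde O(n^6/\delta)$ and a randomized routine, of expected cost $\tilde O(n^7N)$, that returns $u_1,\dots,u_n>0$. Algorithm 1, run with $u_ip^i$ in place of $p^i$, has the following properties.*

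*(a) Its coverage is exactly $1-\alpha$ for every $T$.*

*(b) With probability at least $1-\delta$, conditionally on the unordered sample and on $u$, the expected number of swaps is at most $\Gamma NT$ and the expected value of $\chi^2(\hat\pi\|\pi)$ is at most $2\Gamma/T$.*

*Here $\tilde O$ hides powers of $\log N$, $\log\log\Lambda$ and $\log(1/\delta)$.*

The routine lets the points choose agents at random, with a penalty for overfull agents. If every agent receives its correct number of points, the current constants are accepted. Otherwise the vector of discrepancies serves as a cut in the ellipsoid method. The proof is in Appendix E.

## 4 Related Work

Weighted CP is due to Tibshirani et al. (2019) and was extended to arbitrary joint laws by Prinster et al. (2024). Wang and Qiao (2025) compute the weights for one source and one target by Newton's identities. For several sources, dynamic programming over count vectors is exponential in $n$. Plassier et al. (2023) avoid the weights by subsampling, and Plassier et al. (2024) avoid them through $\lambda$. For an i.i.d. calibration sample, Pournaderi (2026) gives sharp bounds on (2).

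Placing the observed state at a random position of a reversible trajectory is the serial method of Besag and Clifford (1989). Berrett et al. (2020) use the companion parallel method on weighted permutations to test conditional independence. These devices ensure validity but give no bound on accuracy. The permanent as the density of a shuffled sample is studied by Han and Niles-Weed (2024).

Exact evaluation of permanents is #P-hard (Valiant, 1979). Our swap is a slide move of Broder's (1986) chain, and resembles insertion in cuckoo hashing. Jerrum et al. (2004) approximated the permanent in polynomial time by learning auxiliary "hole weights" through annealing. Chen, Vigoda and Yang (2026) accelerated this with a Poincaré inequality restricted to functions of the holes.

The closest work is that of Chen, Guo, Vigoda and Yang (2026), who approximate the permanent in time $\tilde O(N^3)$ using flows of small energy. Given hole weights accurate to a constant factor, they also sample and estimate occupation probabilities in time $\tilde O(N^2)$. Theorem 2.1 requires no such weights, because (6) needs only first moments. It also has no logarithmic factor and replaces one factor $N$ by the number of agents. Appendix E borrows their relaxation of the matching constraint and their Bochner argument for its spectral gap, a method going back to Boudou et al. (2006).

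Proving functional inequalities by revealing one coordinate at a time is standard (Jerrum and Son, 2002). We recall a related recursion, with a quadratic form of Lorentzian signature as its potential, in a 2026 OpenAI manuscript on counting common bases of two matroids. We use no result from it.

## 5 Conclusion

With known densities, approximating the weights of Tibshirani et al. (2019) to a fixed accuracy costs the same order as reading the table of likelihoods, and this is optimal. The approximation loses nothing in marginal coverage.

Some limitations remain. The cost is paid for each test point, and errors in the shape of estimated densities are not covered. We do not claim that these weights have smaller variance than the mixture weights for a fixed score. Finally, the powers of $n$ in Theorem 3.1 are large, and we do not know whether time $\tilde O(nN)$ is possible under (7).

## A Proof of Theorem 2.1

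Fix a nonnegative matrix $A$ with $\operatorname{per}A>0$. Denote its rows by $a_1,\dots,a_N,q$, and the common row of agent $i$ by $a^i$. Products of vectors are entrywise, and $\omega(f)=\sum_j\omega_jf_j$. Writing a permanent as a function of its rows, define
$$H_k(x,y)=\operatorname{per}\big(x,y,(a_l)_{l\in[N]\setminus\{k\}}\big).$$
This symmetric bilinear form has nonnegative coefficients and zero diagonal. It depends only on $i=i(k)$, and we also call it $H^i$. Thus $\eta_i=H^i(q,q)/\operatorname{per}A$.

A state of the walk is an injection $\sigma:[N]\to[M]$. Let $h(\sigma)$ be the point in hand and $\sigma^k$ the result of a swap at slot $k$. Set
$$w(\sigma)=\prod_{k\le N}a_{k\sigma(k)},\qquad \mu(\sigma)=\frac{w(\sigma)q_{h(\sigma)}}{\operatorname{per}A},\qquad c(\sigma,k)=w(\sigma)a_{k,h(\sigma)}.$$
Under $\mu$, the point in hand has law $\pi$. Since $c(\sigma,k)=c(\sigma^k,k)$, these numbers are the conductances of a network. Its Laplacian and energy are
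$$\mathcal LF(\sigma)=\sum_kc(\sigma,k)\big(F(\sigma)-F(\sigma^k)\big),\qquad \mathcal E(F)=\frac12\sum_{\sigma,k}c(\sigma,k)\big(F(\sigma)-F(\sigma^k)\big)^2.$$

**Proposition A.1.** *The walk is reversible with respect to $\mu$. A stationary trajectory of duration $T$ satisfies $\mathbb E\hat\pi=\pi$ and (6). Moreover, for $f\in\mathbb R^M$ and $g=q\,(f-\pi(f))$,*
$$\operatorname{Var}\hat\pi(f)\le-\frac{2}{T\operatorname{per}A}\sum_{i=1}^nH^i(g,g). \tag{8}$$

*Proof.* Let $\Omega_+$ be the support of $\mu$, and let $\Omega$ be the set of states connected to it by edges of positive conductance. The sequence of swaps is the random walk on this finite network. It spends no time in $\Omega\setminus\Omega_+$, and it returns to $\Omega_+$ after a finite expected number of swaps.

*Reversibility.* Extend a function $F$ on $\Omega_+$ harmonically to $\Omega$, and by zero elsewhere. Call the extension $\bar F$. From $\sigma\in\Omega_+$, the swap at slot $k$ has rate $a_{k,h(\sigma)}/q_{h(\sigma)}$. Hence the process on $\Omega_+$ has generator $\mathcal GF=-\mathcal L\bar F/(\mu\operatorname{per}A)$. Since $\mathcal L\bar F$ vanishes outside $\Omega_+$,
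$$\langle F',-\mathcal GF\rangle_\mu=\frac1{\operatorname{per}A}\sum_\sigma\bar F'(\sigma)\,\mathcal L\bar F(\sigma).$$
This expression is symmetric, and it equals $\mathcal E(\bar F)/\operatorname{per}A$ when $F'=F$. Stationarity gives $\mathbb E\hat\pi=\pi$.

*Cost.* Let $\ell(\sigma)$ be the expected number of swaps needed to reach $\Omega_+$, and put $\deg\sigma=\sum_kc(\sigma,k)$. Then $\ell=0$ on $\Omega_+$, $\mathcal L\ell=\deg$ on $\Omega\setminus\Omega_+$, and $\sum_\Omega\mathcal L\ell=0$. The expected number of swaps per unit time, multiplied by $\operatorname{per}A$, is
$$\sum_{\sigma\in\Omega_+}\sum_kc(\sigma,k)\big(1+\ell(\sigma^k)\big)=\sum_{\Omega_+}(\deg-\mathcal L\ell)=\sum_\Omega\deg\le\sum_{k\le N}\operatorname{per}(a_k,a_1,\dots,a_N).$$
This is the first bound in (6).

*Accuracy.* Put $f_0(\sigma)=f_{h(\sigma)}-\pi(f)$. Let $b_s$ be its coefficients in an orthonormal eigenbasis of $-\mathcal G$, with eigenvalues $\gamma_s$. As in Kipnis and Varadhan (1986),
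$$\operatorname{Var}\hat\pi(f)=\sum_s\frac{2b_s^2}{T^2}\int_0^T(T-t)e^{-\gamma_st}\,dt\le\frac2T\sum_s\frac{b_s^2}{\gamma_s}=\frac2T\sup_F\big\{2\langle f_0,F\rangle_\mu-\langle F,-\mathcal GF\rangle_\mu\big\}.$$
Here $b_s^2/0$ means $0$ if $b_s=0$ and $\infty$ otherwise. The expression in braces equals
$$\frac1{\operatorname{per}A}\Big(2\sum_\sigma w(\sigma)g_{h(\sigma)}\bar F(\sigma)-\mathcal E(\bar F)\Big).$$
Also $\operatorname{per}(g,a_1,\dots,a_N)=0$. Theorem B.1, with $\mathcal I$ consisting of the last slot of each agent, gives (8).

Now take $f=e_j$, so that $g=q_je_j-\pi_jq$. Since $H^i(e_j,e_j)=0$,
$$-H^i(g,g)=2\pi_jq_jH^i(e_j,q)-\pi_j^2H^i(q,q).$$
Divide by $\pi_j$ and sum over the $j$ with $\pi_j>0$. The result is at most $2H^i(q,q)-H^i(q,q)=H^i(q,q)$. For the other $j$, $\hat\pi_j=0$ almost surely. This proves the second bound in (6). ∎

*Proof of Theorem 2.1.* Let $\tau$ be an independent uniform permutation, and define the shuffled sample by $\tilde Z_{\tau(k)}=Z_k$. All the constructions commute with renaming the points, so we may index the points by their positions in $\tilde Z$. With respect to $(\nu\otimes P_{Y\mid X})^{\otimes M}$ and counting measure, $(\tilde Z,\tau)$ has density $\prod_ka_{k\tau(k)}/M!$. Therefore $\tilde Z$ has density $\operatorname{per}A/M!$. Given $\tilde Z$, the initial state $\tau|_{[N]}$ has law $\mu$.

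Reverse the first run and append the second. Given $\tilde Z$ and $S$, reversibility makes this a stationary trajectory on $[0,T]$. Its law does not depend on $S$, so $S$ is uniform given $\tilde Z$ and the trajectory. The test index $J=\tau(M)$ is the point in hand at time $S$. Consequently,
$$\mathbb P(J=j\mid\tilde Z,\text{trajectory})=\hat\pi_j. \tag{9}$$

At the true label, the scores are functions of $\tilde Z$. The set (5) misses that label exactly when $(J,U)$ belongs to
$$\mathcal R_\omega=\big\{(j,u):\ \omega\{l:V_l>V_j\}+u\,\omega\{l:V_l=V_j\}\le\alpha\big\}.$$
This region has measure $\alpha$ under $\omega\otimes\mathrm{Unif}[0,1]$. Together with (9), this gives (a).

The numerators of $\rho_i$ and $\eta_i$ each integrate to $M!$. Hence $\mathbb E\rho_i\le1$ and $\mathbb E\eta_i\le1$, and (6) gives (b) and (c).

For (d), order the pairs $(j,u)$ lexicographically by $(-V_j,u)$. Every $\mathcal R_\omega$ is an initial segment, and any two initial segments are nested. Let $\mathcal R$ be an initial segment determined by $\tilde Z$, and let $f_j$ be the length of $\{u:(j,u)\in\mathcal R\}$. By (9),
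$$\mathbb P\big((J,U)\in\mathcal R_{\hat\pi}\,\triangle\,\mathcal R\big)=\mathbb E\,|\hat\pi(f)-\alpha|. \tag{10}$$
For $\mathcal R=\mathcal R_\pi$ we have $\pi(f)=\alpha$ and $0\le f\le1$. Cauchy–Schwarz gives $|\hat\pi(f)-\alpha|^2\le\alpha(1-\alpha)\chi^2(\hat\pi\|\pi)$, and (d) follows from (c). ∎

## B An Energy Inequality for the Eviction Walk

We use the Alexandrov–Fenchel inequality for permanents (see Egorychev, 1981). If $H(x,y)$ is a permanent whose other rows are fixed and nonnegative, then for $b\ge0$ and any real $x$,
$$H(x,b)^2\ge H(x,x)\,H(b,b). \tag{AF}$$

**Theorem B.1.** *Let $a_1,\dots,a_N\in[0,\infty)^{N+1}$ satisfy $\operatorname{per}(\mathbf 1,a_1,\dots,a_N)>0$. Let $\mathcal I\subseteq[N]$ contain, for every $k\in[N]$, some $l\ge k$ with $a_l=a_k$. If $\operatorname{per}(g,a_1,\dots,a_N)=0$, then every real function $F$ on the injections satisfies*
$$2\sum_\sigma w(\sigma)g_{h(\sigma)}F(\sigma)-\mathcal E(F)\le-\sum_{k\in\mathcal I}H_k(g,g). \tag{11}$$

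*Proof.* It suffices to treat positive rows. Indeed, replace each $a_k$ by $a_k+\epsilon\mathbf 1$, and restore the constraint by replacing $g$ with $g-t_\epsilon\mathbf 1$. Then $t_\epsilon\to0$ as $\epsilon\to0$, and both sides of (11) converge.

We use induction on $N$. For $N=0$ the constraint forces $g=0$. For $N\ge1$, write $b=a_1$ and $H=H_1$.

*Step 1: the flow through slot 1.* Choose $\phi\in\mathbb R^{N+1}$ solving
$$\sum_lb_jb_lH(e_j,e_l)(\phi_j-\phi_l)=b_jH(e_j,g)\qquad\text{for all }j.$$
This is a Laplace equation on a complete graph with positive conductances. It is solvable because the right sides sum to $H(b,g)=0$. Add a constant to $\phi$ so that $H(b\phi,b)=0$. Put
$$v=g+b\phi,\qquad g^j=v-\phi_jb.$$
The equation says that $H(e_j,g^j)=0$ for every $j$. For $k\in[N]$, define
$$D_k=\frac12\sum_{j,l}b_jb_lH_k(e_j,e_l)(\phi_j-\phi_l)^2=H_k(b\phi^2,b)-H_k(b\phi,b\phi)\ge0.$$

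If $\sigma(1)=j$ and $h(\sigma)=l$, then $g_l=g^j_l+b_l(\phi_j-\phi_l)$. Pairing $\sigma$ with $\sigma^1$, the contribution of the second summand to the linear term of (11) is
$$\sum_\sigma c(\sigma,1)\big(\phi_{\sigma(1)}-\phi_{h(\sigma)}\big)\big(F(\sigma)-F(\sigma^1)\big)\le D_1+\frac12\sum_\sigma c(\sigma,1)\big(F(\sigma)-F(\sigma^1)\big)^2.$$
The last term is the part of $\mathcal E(F)$ that comes from slot 1.

*Step 2: the remaining slots.* For $k\ge2$, let $G_k(x,y,z)=\operatorname{per}(x,y,z,(a_l)_{l\ne1,k})$. This form is symmetric, and $G_k(b,\cdot,\cdot)=H_k$.

For each $j$, delete slot 1 and point $j$. The restriction of $g^j$ satisfies the constraint of the smaller problem, because $H(e_j,g^j)=0$. The set $\mathcal I\setminus\{1\}$ is admissible for that problem, and its bilinear forms are $G_k(e_j,\cdot,\cdot)$. Apply the induction hypothesis to $F$ on $\{\sigma(1)=j\}$, multiply by $b_j$ and sum over $j$. With Step 1, the left side of (11) is at most
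$$D_1-\sum_{k\in\mathcal I\setminus\{1\}}\ \sum_jb_jG_k(e_j,g^j,g^j).$$
Expanding $g^j=v-\phi_jb$ and then using $g=v-b\phi$ gives
$$\sum_jb_jG_k(e_j,g^j,g^j)=H_k(v,v)-2H_k(b\phi,v)+H_k(b\phi^2,b)=H_k(g,g)+D_k.$$
So the left side of (11) is at most
$$D_1-\sum_{k\in\mathcal I\setminus\{1\}}D_k-\sum_{k\in\mathcal I\setminus\{1\}}H_k(g,g). \tag{12}$$

*Step 3: paying for $D_1$.* If $1\notin\mathcal I$, some $k\in\mathcal I$ has $a_k=a_1$. Then $H_k=H_1$ and $D_k=D_1$, so (12) implies (11).

If $1\in\mathcal I$, it suffices to show $D_1\le-H(g,g)$. We have $H(b,v)=H(b,g)+H(b,b\phi)=0$ and $H(b,b)>0$, so (AF) gives $H(v,v)\le0$. Multiplying $H(e_j,v)=\phi_jH(e_j,b)$ by $b_j\phi_j$ and summing gives $H(b\phi,v)=H(b\phi^2,b)$. Therefore
$$H(g,g)=H(v,v)-2H(b\phi^2,b)+H(b\phi,b\phi)=H(v,v)-H(b\phi^2,b)-D_1\le-D_1.\qquad∎$$

## C Proof of Theorem 2.2

Let $f(z)=\mathbf 1\{V(z)>t_\alpha\}-\alpha$, also viewed as the vector $(f(\tilde Z_j))_j$. Then $\mathbb E_Qf=0$, $\mathbb E_Qf^2\le1/4$ and $|f|\le1$. The set $\{y:V(X_M,y)\le t_\alpha\}$ has miscoverage exactly $\alpha$ given $\mathcal D_N$. Apply (10) to its rejection region and use $\mathbb E[\hat\pi\mid\tilde Z]=\pi$:
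$$\big(\mathbb E|\alpha(\mathcal D_N)-\alpha|\big)^2\le\mathbb E\,\hat\pi(f)^2=v_0+\mathbb E\operatorname{Var}\big(\hat\pi(f)\mid\tilde Z\big).$$
For $\mathcal C_{\alpha,\pi}$, the same argument gives the bound $v_0$, because $J$ has law $\pi$ given $\tilde Z$.

*The simulation error.* Define
$$\Delta_i=\max_{t\in\mathbb R}\big\{-H^i(qf-tq,\,qf-tq)\big\}=\frac{H^i(qf,q)^2}{H^i(q,q)}-H^i(qf,qf).$$
All terms vanish when $H^i(q,q)=0$, and $\Delta_i\ge0$ by (AF). Since $\tilde Z$ has density $\operatorname{per}A/M!$, inequality (8) gives
$$\mathbb E\operatorname{Var}\big(\hat\pi(f)\mid\tilde Z\big)\le\frac2T\sum_i\frac1{M!}\int\Delta_i.$$
We have $\int H^i(qf,qf)=M!\,(\mathbb E_Qf)^2=0$. In the model defining $v_i$, the shuffled sample has density $H^i(q,q)/M!$, and the weighted mean of $f$ is $H^i(qf,q)/H^i(q,q)$. Hence $\int\Delta_i=M!\,v_i$, which proves the first inequality.

*The statistical error.* We may assume $N_{\rm eff}>0$. Let $d_k=1+\chi^2(Q\|P^{i(k)})$, and restrict the sums below to the $k\le N$ with $d_k<\infty$. Put $L_k=(dQ/dP^{i(k)})(Z_k)$ and $\beta_k=1/(d_kN_{\rm eff})$, so that $\sum_k\beta_k=1$.

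Weighting by $L_k$ makes $Z_k$ and $Z_M$ exchangeable. Thus $\mathbb E[L_k(f(Z_k)-f(Z_M))\mid\tilde Z]=0$. It follows that $\pi(f)=\mathbb E[f(Z_M)\mid\tilde Z]=\mathbb E[W\mid\tilde Z]$, where
$$W=f(Z_M)\Big(1-\sum_k\beta_kL_k\Big)+\sum_k\beta_kL_kf(Z_k).$$
By Jensen's inequality and independence,
$$v_0\le\mathbb EW^2\le\frac14\sum_k\beta_k^2(d_k-1)+\sum_k\beta_k^2d_k\le\frac5{4N_{\rm eff}}.$$
Replacing a calibration law by $Q$ cannot decrease $N_{\rm eff}$, so every $v_i$ obeys the same bound. ∎

## D Proof of Theorem 2.3

Give each agent $m=N/n$ points and put $L=N/2$. Call half of the agents *left* and the others *right*. The covariate space consists of $[L]$, a point $0$, and a private point $*_i$ for each right agent $i$. Take $Y=\mathbf 1\{X\notin[L]\}$ and $V(x,y)=y$. The test covariate has law $\frac12\mathrm{Unif}[L]+\frac12\delta_0$.

In the model $\mathsf M_0$, left agents are uniform on $[L]$, and right agent $i$ has law $(m\delta_0+\delta_{*_i})/(m+1)$. For a right agent $i$ and $c\in[L]$, the model $\mathsf M_{i,c}$ differs only in that agent $i$ has law $(m\delta_0+\delta_c)/(m+1)$.

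Let $E_{i,c}$ be the event that all points of agent $i$ equal $0$, some left calibration point equals $c$, $X_M\in[L]$, and $U\le\alpha$. The two data laws coincide on this event. Its probability is at least $e^{-1}(1-e^{-1})\alpha/2>0.116\,\alpha$.

On $E_{i,c}$, exactly $L+1$ points lie in $[L]$. Under $\mathsf M_0$ the test slot must take one of them. The sum in (5) then equals $U$, and the true label is rejected.

Under $\mathsf M_{i,c}$ there is a second kind of assignment. One of the $m$ slots of agent $i$ takes one of the $k\ge1$ points at $c$, and the test slot takes a point at $0$. Let $s$ be the number of points at $0$. Up to a common factor for the left slots and the private points, the total weights of the first and second kinds are
$$\frac{L+1}{2L}\,s!\Big(\frac m{m+1}\Big)^s\qquad\text{and}\qquad\frac{km}{2(m+1)}\,s!\Big(\frac m{m+1}\Big)^{s-1}.$$
The ratio of the second to the first is $kL/(L+1)\ge1/2$. The points at $0$ therefore carry weight at least $1/3>\alpha$, and the true label is retained.

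On $E_{i,c}$, the two tables differ only in the value $p^i(c)$. If the algorithm does not query it, its output is the same in both models and is wrong in one. Hence
$$0.116\,\alpha-\mathbb P_{\mathsf M_0}\big(p^i(c)\text{ is queried}\big)\le\alpha/15.$$
Summing over the $nN/4$ pairs $(i,c)$ gives at least $\alpha nN/100$ expected queries under $\mathsf M_0$. ∎

## E Proof of Theorem 3.1

Treat the test slot as agent $0$, with row $a^0=q$. Put $r=n+1\le M$ and $m=(1,N^1,\dots,N^n)$. In this appendix, $x$ denotes a vector of $r$ nonnegative integers with sum $M$. Let $P(x)$ be the permanent with row $a^i$ repeated $x_i$ times. Then $c(x)=P(x)/\prod_ix_i!$ is the coefficient of $z^x$ in $\prod_j\sum_ia^i_jz_i$. For $\theta\in\mathbb R^r$, set
$$\kappa_\theta(x)=\frac{c(x)}{c(m)}e^{\langle\theta,x-m\rangle},\qquad d(x)=\sum_i(x_i-m_i)_+.$$
With $u_i=e^{\theta_i-\theta_0}/m_i$, the definitions give $u_i\rho_i\le2\kappa_\theta(m+e_i-e_0)$ and $\eta_i/u_i=2\kappa_\theta(m+e_0-e_i)$. Thus
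$$\sum_{i=1}^n\big(u_i\rho_i+\eta_i/u_i\big)\le2\sum_{x:\,d(x)=1}\kappa_\theta(x). \tag{13}$$
We need a $\theta$ that makes the right side small. Fix
$$\ell=\lceil4r\log(4M)\rceil,\qquad K=9\ell,\qquad R=5M\log(4M\Lambda).$$

**Lemma E.1.** *There is a cube $\mathcal K\subset[-R,R]^r$ of side $1/M$ such that, for all $\vartheta\in\mathcal K$ and all $x$,*
$$\kappa_\vartheta(x)\le6\min\big\{K^\ell,\ (K^2/4)^{d(x)}\big\}.$$

*Proof.* Replace the zero entries by $\epsilon_0=\Lambda^{-2M}/M!$. No $c(x)$ decreases, and $c(m)$ at most doubles because $P(m)\ge\Lambda^{-M}$. Moving $\theta$ by at most $1/(2M)$ in each coordinate changes $\kappa_\theta$ by a factor at most $e$. As $2e<6$, it suffices to find, for the positive matrix, a centre $\theta^*$ that satisfies the bound without the factor 6.

*A local bound.* For positive vectors $b,y,y'$, apply (AF) to $b$ and $sy+y'/s$, and optimize over $s>0$. This gives $H(y,y')H(b,b)\le2H(y,b)H(y',b)$. Let $t_{ik}=P(m+e_i-e_k)/P(m)$. Taking $H=H^k$, $b=a^k$, $y=a^i$ and $y'=q$ yields
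$$t_{ik}\le2t_{i0}/t_{k0}.$$
This also holds trivially for $k=0$.

If $x_k<m_k$, then
$$P(x)\le\sum_i(x_i-m_i)_+\,t_{ik}\,P(x-e_i+e_k).$$
To see this, superpose a matching counted by $P(x)$ and one counted by $P(m)$, identifying $\min(x_i,m_i)$ slots of each agent $i$. Fix a slot of agent $k$ present only in the second matching. The alternating path from it ends at a slot present only in the first. Exchanging edges along the path preserves the product of the weights, and is injective for each endpoint. This proves the inequality.

By induction on $d=d(x)$, we get $P(x)/P(m)\le2^dd!\prod_it_{i0}^{x_i-m_i}$. Also $m_i!/x_i!\le m_i^{m_i-x_i}$. Hence $\theta^\circ_i=\log(m_i/t_{i0})$ satisfies
$$\kappa_{\theta^\circ}(x)\le(2d(x))^{d(x)}. \tag{14}$$

*A global bound.* We use the van der Waerden inequality in capacity form (Gurvits, 2008). If $p$ is a product of $D$ nonnegative linear forms in $r$ variables, and $\mathbf k$ is a nonnegative integer vector with sum $D$, then
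$$[z^{\mathbf k}]\,p\ \ge\ \frac{D!}{D^D}\prod_i\frac{k_i^{k_i}}{k_i!}\ \inf_{z>0}\frac{p(z)}{z^{\mathbf k}}\ \ge\ (D+1)^{-r}\inf_{z>0}\frac{p(z)}{z^{\mathbf k}}.$$
The case of general $\mathbf k$ follows from $\mathbf k=\mathbf 1$ by replacing $z_i$ with the average of $k_i$ new variables.

Define $\Phi(\theta)=\log\sum_x\kappa_{\theta^\circ+\theta}(x)$. For real $y\ge0$ with sum $M$, define $\Psi(y)=\inf_\theta\{\Phi(\theta)-\langle\theta,y-m\rangle\}$. Then $\Psi$ is concave, $\Psi(m)\ge0$, and $\Phi(\theta)=\max_y\{\Psi(y)+\langle\theta,y-m\rangle\}$.

Take $\mathbf k=\lceil y\rceil$ and $s=\sum_ik_i-M\le r$. Apply the capacity inequality to $(\sum_iz_i)^s\sum_x\kappa_{\theta^\circ}(x)z^x$, which is a product of linear forms. We have $(\sum_iz_i)^s\ge z^{\mathbf k-y}$. The coefficient of $z^{\mathbf k}$ is at most $r^s\max_{x\le\mathbf k}\kappa_{\theta^\circ}(x)$, and such $x$ have $d(x)\le d(y)+r$. If $d(y)\le\ell$, then (14) gives
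$$\Psi(y)\le r\log\big(r(M+r+1)\big)+(\ell+r)\log(3\ell)\le\ell+\ell\log(3\ell)\le\ell\log K.$$
Here we used $2r\le\ell$, and that both $r(M+r+1)$ and $3\ell$ are at most $(4M)^2$. If $d(y)>\ell$, concavity along the segment from $m$ to $y$ gives $\Psi(y)\le d(y)\log K$. By the minimax theorem,
$$\min_{\theta\in[-\log K,0]^r}\Phi(\theta)=\max_y\{\Psi(y)-d(y)\log K\}\le\ell\log K.$$

Let $\theta^*$ be $\theta^\circ$ plus a minimizer. Then $\kappa_{\theta^*}(x)\le K^\ell$, and (14) gives $\kappa_{\theta^*}(x)\le(2dK)^d$. The first bound for $d>\ell$, and the second for $d\le\ell$, are at most $(K^2/4)^d$. Finally, $|\log t_{i0}|\le\log(\Lambda/\epsilon_0)$, so the cube around $\theta^*$ lies in $[-R,R]^r$. ∎

An *allocation* $\xi$ gives each point $j$ an agent $\xi_j$ with $a^{\xi_j}_j>0$. If $x$ is its vector of counts and $\beta\ge0$, give it weight
$$w_\beta(\xi)=c(m)^{-1}e^{\langle\theta,x-m\rangle-\beta d(x)}\prod_ja^{\xi_j}_j.$$
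The allocations with counts $x$ have total weight $\kappa_\theta(x)e^{-\beta d(x)}$. In particular, those with counts $m$ have weight 1, so the total weight $\mathcal Z_\beta$ is at least 1.

The *relaxed chain* redraws $\xi_j$ from the law $b_j(i)\propto e^{\theta_i}a^i_j$. It does so at rate $\gamma_j=e^\beta$ if $x_{\xi_j}>m_{\xi_j}$, and at rate $\gamma_j=1$ otherwise. The next lemma adapts the argument of Chen, Guo, Vigoda and Yang (2026).

**Lemma E.2.** *The relaxed chain is reversible for $w_\beta$ and has spectral gap at least 1.*

*Proof.* Let $\nabla_jF$ be $F$ minus its average over $\xi_j\sim b_j$. The generator is $\mathcal G=-\sum_j\gamma_j\nabla_j$. Under $\gamma_jw_\beta$, the coordinate $\xi_j$ has law $b_j$ and is independent of the others. This gives reversibility, with Dirichlet form $\sum_\xi w_\beta\sum_j\gamma_j(\nabla_jF)^2$.

For $j\ne l$, let $\gamma_{jl}$ be $\gamma_j$ times the rate that $l$ would have after removing $j$. Under $\gamma_{jl}w_\beta$, the coordinates $\xi_j,\xi_l$ have laws $b_j,b_l$ and are independent of each other and of the rest. So $\nabla_j,\nabla_l$ are commuting orthogonal projections, and $\sum_\xi w_\beta\gamma_{jl}\nabla_jF\,\nabla_lF\ge0$.

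Put $s_i=e^{\beta\mathbf 1\{x_i>m_i\}}$ and $s_i'=e^{\beta\mathbf 1\{x_i-1>m_i\}}$, so that $s_i\ge s'_i\ge1$. Pointwise,
$$(\mathcal GF)^2-\sum_{j\ne l}\gamma_{jl}\nabla_jF\,\nabla_lF=\sum_i\Big[s_i(s_i-s'_i)\Big(\sum_{j:\xi_j=i}\nabla_jF\Big)^2+s_is'_i\sum_{j:\xi_j=i}(\nabla_jF)^2\Big]\ge\sum_j\gamma_j(\nabla_jF)^2.$$
Hence $\|\mathcal GF\|^2\ge\langle F,-\mathcal GF\rangle$ in $L^2(w_\beta)$. The chain is irreducible, so its gap is at least 1. ∎

**The routine.** Set
$$\bar\beta=\log(4r^2K^2),\qquad s^*=\lceil\log_2(M\bar\beta)\rceil,\qquad\beta_s=2^{s-s^*}\bar\beta,\qquad I=1+\lceil2r(r+1)\log(2RM\sqrt r)\rceil,$$
$$\zeta=\frac{\delta}{100\,I\,(s^*+1)},\qquad L=\log\frac{6(M+1)^rK^\ell}{\zeta^2},\qquad t=\frac L2+\log\frac2\zeta.$$

A *trial* at $\theta$ first draws the $\xi_j\sim b_j$ independently. For $s=0,\dots,s^*$, it runs the relaxed chain with parameter $\beta_s$ for time $t$. It stops early if $\beta_sd(x)>L$ at the end of a stage $s<s^*$. The trial returns its last counts $x$ and *succeeds* if $x=m$.

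A *round* runs the ellipsoid method from the ball of radius $R\sqrt r$ about the origin, for at most $I$ trials. Each trial is made at the current centre $\theta$. After a failure, the method keeps the half-space $\{\vartheta:\langle\vartheta-\theta,x-m\rangle\le0\}$. Independent rounds are repeated until a trial succeeds. The routine returns the $u$ defined by the $\theta$ of that trial.

**Analysis of a trial.** For a subprobability vector $\psi$ of mass $|\psi|$, put $\|\psi\|_s^2=\sum_\xi\psi(\xi)^2/w_{\beta_s}(\xi)$. We claim that the law of the surviving trials enters each stage with norm at most $2e^{L/2}$. At stage 0 the squared norm is at most $e$, because $\beta_0M\le1$. Given the claim at stage $s$, Lemma E.2 shows that the law $\psi$ at the end of that stage satisfies
$$\big\|\psi-|\psi|\,w_{\beta_s}/\mathcal Z_{\beta_s}\big\|_s\le2e^{L/2-t}=\zeta.$$
So $\|\psi\|_s\le2$. Doubling $\beta_s$ multiplies $1/w_{\beta_s}$ by at most $e^L$ on surviving allocations, which proves the claim. By Cauchy–Schwarz, every set $W$ of allocations satisfies
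$$\big|\psi(W)-|\psi|\,w_{\beta_s}(W)/\mathcal Z_{\beta_s}\big|\le\zeta\sqrt{w_{\beta_s}(W)}. \tag{15}$$

Call $x\ne m$ *bad* if its cut removes some $\vartheta\in\mathcal K$. Then $\kappa_\theta(x)\le\kappa_\vartheta(x)$, so the bound of Lemma E.1 holds for $\kappa_\theta(x)$.

At a stage $s<s^*$, the bad counts that cause an early stop have total weight at most $6(M+1)^rK^\ell e^{-L}=\zeta^2$. By (15), their probability is at most $\zeta$.

At most $r^{2d}$ vectors have $d(x)=d$. At the last stage, the bad counts therefore have weight at most $6\sum_{d\ge1}16^{-d}=0.4$, while $x=m$ has weight 1. Applying (15) to both sets gives
$$\mathbb P(\text{bad cut})\le0.4\,\mathbb P(\text{success})+(s^*+2)\zeta,\qquad\mathbb P(\text{success})\le\mathcal Z_{\bar\beta}^{-1}+\zeta. \tag{16}$$

**Analysis of the routine.** A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2r+2)}$ (Grötschel et al., 1988). After $I$ cuts the volume is below $M^{-r}$, the volume of $\mathcal K$. A round with no success must therefore contain a bad cut. If $p$ is the success probability of a round, summing (16) over its trials gives $1-p\le0.4p+0.02$. Hence $p\ge1/2$, and the expected total number of trials is at most $2I$.

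Simulating the relaxed chain by thinning, a trial and its ellipsoid update have expected cost $O(rM+(s^*+1)Me^{\bar\beta}t)=\tilde O(n^5N)$. The total expected cost is $\tilde O(n^7N)$.

By (16), the probability of succeeding at a $\theta$ with $\mathcal Z_{\bar\beta}>4I/\delta$ is at most $2I(\delta/(4I)+\zeta)\le\delta$. Outside this event, the right side of (13) is at most
$$2e^{\bar\beta}\mathcal Z_{\bar\beta}\le32\,r^2K^2I/\delta=:\Gamma.$$

Finally, shuffle the sample as in Appendix A. Under (7) the symmetric factor $\varphi$ cancels, so the observed assignment still has law $\mu$ given $\tilde Z$. The law of $u$ does not depend on the order of the columns, so $u$ is independent of that assignment given $\tilde Z$. Rescaling rows does not change $\mu$. Thus (9) holds conditionally on $u$, which proves (a). Part (b) follows from (6) and (13). ∎
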